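# No energy-independent tomography of Gaussian states by bounded-round LOCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic Gaussian state can be learned from a number of copies that does not depend on its energy $E$. We show that this fails when the modes sit in two laboratories that communicate classically for a bounded number of rounds. It fails already for separable two-mode states, even if each laboratory applies arbitrary collective, non-Gaussian operations. At constant accuracy, any such protocol with $n$ copies and $R$ rounds needs $nR\log(2n)=\Omega(\log\log E)$, while $n,R=O(\log\log E)$ suffice for our hard states. If $n$ and $R$ are large enough constants and the laboratories may share entanglement, then $\Theta(\log E)$ ebits are necessary and sufficient for two-mode states. The lower bound views the likelihoods of a protocol as intensities of Schrödinger waves and controls them by Fourier decoupling.

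## 1 Introduction

In Gaussian state tomography, one receives copies of an unknown $m$-mode Gaussian state and must describe it to accuracy $\varepsilon$, with failure probability at most $\delta$. Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen [1] proved that

$$n=\Theta\left(\frac{m^2+\log(1/\delta)}{\varepsilon^2}\right)\tag{1.1}$$

copies are necessary and sufficient, however large the energy of the state.

Their measurement acts on an $m\times n$ array of oscillators and is entangled along both axes, modes and copies. They ask whether entanglement across copies is needed, and later work shows that it is [5, 6]. We consider the other axis. Suppose Alice holds one mode of every copy and Bob holds another. Can they learn the state with resources independent of its energy?

For classical samples the answer is yes, since Alice can send her data to Bob. The answer is also yes if they are additionally given copies of the transposed state [2]. With copies of the state alone, the answer is no.

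Say that a protocol *learns* a family if, for every member, its estimate is within trace distance $1/3$ with probability at least $2/3$. In each *round*, one laboratory performs an arbitrary local operation and announces a classical message of any length. Logarithms are to base 2.

**Theorem (Main result).** *There is an absolute constant $C$, and for each large $E$ a family $\mathcal F_E$ of separable, mean-zero, two-mode Gaussian states of energy at most $E$, with the following property. Suppose a two-laboratory protocol learns $\mathcal F_E$ using $n$ copies, $R$ rounds and $b$ shared ebits. If $\log\log E\ge CnR\log(2n)$, then*

$$b\ \ge\ \frac{\log E}{20\,(2n+2)^R}.\tag{1.2}$$

*Moreover:*

1. *Without entanglement, learning $\mathcal F_E$ requires $nR\log(2n)=\Omega(\log\log E)$, and is possible with $n,R=O(\log\log E)$.*
2. *There is a constant $n_0$ such that, for any fixed $n\ge n_0$ and $R\ge2$, learning all two-mode Gaussian states of energy at most $E$ costs $\Theta(\log E)$ ebits.*

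Thus, with bounded copies and rounds, teleporting Alice's modes to Bob is optimal up to a constant factor, although the hard states contain no entanglement. The lower bound also covers $b$ qubits of communication (by teleportation), more modes (by appending vacua), and the purified distance used in [1]. It does not exclude a protocol with boundedly many copies whose number of rounds grows with $E$.

The main result combines Theorems 4.1 and 5.1.

### 1.1 High-level overview and challenges

In the hard states, two wave packets start at a common random position $y$. They evolve freely for unknown times $s$ and $t$, which can be as large as $W$, a power of $E$. Learning the state amounts to finding $s$ and $t$ up to a constant. Partial transposition only reverses the sign of $t$, so the usual data-hiding argument gives nothing. The proof has three steps.

1. **Likelihoods are waves.** As a function of $(s,y)\in\mathbb R^{1+n}$, the probability of any outcome of Alice is an intensity of free Schrödinger waves.
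2. **Waves cannot stay focused.** Over a time window of length $w^2$, an intensity rarely exceeds its spatial average at scale $w$ by a large factor.
3. **Each round takes at most a square root.** If Bob's likelihood is nearly flat at scale $w^2$, then Alice's next likelihood is nearly flat at scale $w$. After $R$ rounds, an uncertainty of almost $W^{2^{-R}}$ remains.

The second step is the hard one, because collective measurements produce arbitrary waves in $n$ dimensions. Any proof must use that the form $|\xi|^2$ is definite. Transposed copies would make it indefinite, and they make the task easy. Decoupling for the paraboloid is sensitive to exactly this distinction.

### 1.2 Related work

| Setting (two modes, constant accuracy) | Dependence on $E$ | Reference |
|---|---|---|
| One laboratory, any measurement | $O(1)$ copies | [1] |
| One laboratory, adaptive Gaussian measurements | $(\log\log E)^{1+o(1)}$ copies | [2, 3] |
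| Two laboratories, also given $\rho^{\mathsf T}$ | $O(1)$ copies and rounds | [2, Thm. 4] |
| Two laboratories, no entanglement | $nR\log(2n)=\Omega(\log\log E)$ | **this work** |
| Two laboratories, fixed $n\ge n_0$ and $R\ge2$ | $\Theta(\log E)$ ebits | **this work** |

The closest result is the lower bound of Chen, Gong, Ye and Zhang [3] for Gaussian measurements, which they prove with Fisher information. It extends a nonadaptive bound of [4], and it also exhibits one square root per round. Their model is incomparable to ours: it allows measurements across modes, but only Gaussian ones. The bounds of [5, 6] restrict entanglement across copies and concern the dependence on $m$.

That separable states can be hard to distinguish by LOCC goes back to Bennett et al. [7], and separations between numbers of rounds appear in [8]. Tsang [9] showed that local measurements are suboptimal for weak thermal light, which is a low-energy effect.

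The analytic methods are known. Decoupling at our exponent is due to Bourgain [10], and in the full range to Bourgain and Demeter [11]. We need constants that are explicit in the dimension and the scale, so we include a proof. It uses the broad–narrow method [12] and a multilinear estimate [13], proved in the manner of Guth [14] and Bejenaru [15]. See [17] for explicit constants for the parabola. Theorem 3.1 is a quantitative variant of the refined decoupling theorem of Guth, Iosevich, Ou and Wang [16], and follows their induction on scales. What is new here is the hard family, the connection with LOCC, and the resulting bounds.

### 1.3 Organization of the paper

Section 2 sets up the model and translates it into the language of waves. Section 3 states the wave inequality. Sections 4 and 5 prove the lower and upper bounds, and Section 6 lists open questions. The analytic proofs are in the appendices.

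## 2 Two-laboratory protocols and Schrödinger waves

### 2.1 The model and the hard states

Alice and Bob speak alternately and keep unlimited quantum memories. The estimate is a function of the $R$ messages, so a one-way protocol has $R=2$.

We write sums over messages. Continuous messages are covered as well: let each laboratory first project onto a large finite-dimensional subspace, aborting on failure. This costs arbitrarily little success probability. The effects then have densities, and the sums become integrals.

Take $[\hat x,\hat p]=i$, with energy $(\hat x^2+\hat p^2)/2$ per mode. Let $|y\rangle$ be the coherent state with position $y$ and momentum $0$, and let $U_s=e^{-is\hat p^2}$. Let $W$ be the largest number of the form $2^{2^J}$ with $4W^2\le E$. The family $\mathcal F_E$ consists of

$$\rho_{s,t}=\mathop{\mathbb E}_{y\sim\mathcal N(0,W^2)}\ U_s|y\rangle\langle y|U_s^\dagger\otimes U_t|y\rangle\langle y|U_t^\dagger,\qquad s,t\in[0,W].$$

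The Wigner distribution of $\rho_{s,t}$ is given by

$$x_A=y+g_A+2sp_A,\qquad x_B=y+g_B+2tp_B,\tag{2.1}$$

where $g_A,g_B,p_A,p_B$ are independent $\mathcal N(0,1/2)$ variables. So $\rho_{s,t}$ is Gaussian and separable, and its energy is at most $3W^2+1\le E$.

The observable $\hat x_A-2s\hat p_A-\hat x_B+2t\hat p_B$ has variance $1+2(s-s')^2+2(t-t')^2$ in the state $\rho_{s',t'}$. Testing whether its value lies in $[-2,2]$ gives

$$\max(|s-s'|,|t-t'|)\ge10\quad\Longrightarrow\quad\tfrac12\|\rho_{s,t}-\rho_{s',t'}\|_1>0.8.\tag{2.2}$$

### 2.2 Waves and intensities

Throughout, *poly* denotes a quantity bounded by $(2n)^{O(1)}$, and $X\lesssim Y$ means $X\le2^{\mathrm{poly}}\,Y$. We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\mu=2n+2$.

A *wave* is a function on $\mathbb R^{1+n}$ of the form

$$u(s,y)=\int_{[-1,1]^n}e^{i(y\cdot\xi+s|\xi|^2)}a(\xi)\,d\xi,\qquad a\in L^2.$$

An *intensity* is a bounded function $f=\sum_i|u_i|^2$, where the $u_i$ are countably many waves.

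Appendix A fixes a probability density $\varphi$ comparable to $\langle y\rangle^{-\mu}$. Let $\varphi_r$ be its normalized dilate by $r$, and let $\mathsf M_rf(s,\cdot)=f(s,\cdot)*\varphi_r$ be the spatial average of $f$ at scale $r$. This average varies slowly in time as well as in space.

**Lemma 2.1.** *For every intensity $f$ and every $r\ge1$,*

$$\mathsf M_rf(s',y')\lesssim\Big\langle\frac{s-s'}r\Big\rangle^{\mu}\Big\langle\frac{y-y'}r\Big\rangle^{\mu}\,\mathsf M_rf(s,y).$$

The proof is in Appendix A. The next lemma contains all the quantum mechanics in the lower bound.

**Lemma 2.2.** *Suppose a protocol with parameters $n,R,b$ learns $\mathcal F_E$. Put $B=3n$. Draw $s,t$ uniformly from $[0,B^2W]$ and $y\sim\mathcal N(0,B^2W^2I_n)$, independently. Then there are $R$ random messages, and estimates $\hat s,\hat t$ determined by them, with these properties.*

1. *Given $(s,t,y)$, the first $j$ messages have probability $f_j(s,y)f_{j-1}(t,y)$ if Alice speaks in round $j$. If Bob speaks, $s$ and $t$ are exchanged. Here $f_0=1$, and $f_j$ is an intensity determined by the first $j$ messages.*
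2. *For all $z,z'\in\mathbb R^{1+n}$, the sum of $f_j(z)f_{j-1}(z')$ over the first $j$ messages is at most $1$.*
3. *With probability at least $2^{-b-1}$, both $|\hat s-s|$ and $|\hat t-t|$ are at most $10B^2$.*

*Proof.* By (2.2), the protocol yields estimates of $s,t\in[0,W]$ that are accurate to $10$ with probability at least $2/3$. Its input is $U_s^{\otimes n}|y\rangle\otimes U_t^{\otimes n}|y\rangle$ with $y\sim\mathcal N(0,W^2I_n)$.

Truncate each of the $2n$ momentum wave functions to $[-B,B]$ and renormalize. The input moves by at most $(2ne^{-B^2})^{1/2}<0.02$ in trace distance, so the success probability stays above $1/2$.

The state of $b$ ebits is at most $2^b$ times the state of $b$ shared random bits, in the operator order. Replace the ebits by the best value of these bits. This gives a protocol without entanglement that succeeds with probability at least $2^{-b-1}$.

The effect of its first $j$ messages is a tensor product. Let $A$ be the factor of the latest speaker, and let $f_j(s,y)$ be the expectation of $A$ in the truncated input with parameters $(s,y)$. The other factor is the one from round $j-1$. This gives the formula in property 1. Property 2 is normalization of probability on the product input labelled by $z,z'$.

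Write $A=\sum_i|a_i\rangle\langle a_i|$, and let $\hat g$ be the truncated vacuum in the momentum representation. Then

$$f_j(s,y)=\sum_i\Big|\int_{[-B,B]^n}e^{i(y\cdot\xi+s|\xi|^2)}\hat g(\xi)\hat a_i(\xi)\,d\xi\Big|^2.$$

Multiplying positions by $B$ and times by $B^2$ makes this an intensity and gives property 3. ∎

## 3 Result: Schrödinger waves cannot stay focused

For a nonzero intensity $f$, define

$$\Phi_wf=f\cdot\Big(\frac f{\mathsf M_wf}\Big)^{1/n},$$

and put $\Phi_w0=0$.

**Theorem 3.1.** *Let $w=2^{2^J}$ with $J\ge0$ an integer, and let $1/\gamma$ be a positive integer. For every intensity $f$ and every cube $Q\subset\mathbb R^{1+n}$ with side $w^2$ and centre $z_Q$,*

$$\frac1{|Q|}\int_Q\Phi_wf\ \le\ A\cdot\mathsf M_{w^2}f(z_Q),\qquad\log A=\gamma\log w+(J+1)(2n/\gamma)^{C_1n},$$

*where $C_1$ is an absolute constant.*

The proof occupies Appendices B and C. We use the theorem as a tail bound: wherever $f>\lambda\,\mathsf M_wf$, we have $f\le\lambda^{-1/n}\Phi_wf$. The polynomial decay in $\lambda$ is what allows us to condition on the other laboratory's earlier messages.

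## 4 Result: A lower bound for two-laboratory tomography

**Theorem 4.1 (Lower bound).** *There is an absolute constant $C$ such that, if $\log\log E\ge CnR\log(2n)$, every protocol that learns $\mathcal F_E$ with $n$ copies, $R$ rounds and $b$ ebits satisfies (1.2).*

*Proof.* We work in the setting of Lemma 2.2. Put $\ell=\log W$. Since $4W^4>E$, we have $\ell\ge\frac15\log E$. Define

$$\gamma=\frac1{4(2n+2)^R},\qquad a=2\gamma\ell,\qquad w_j=W^{2^{-j}},\qquad\lambda_0=1,\qquad\lambda_j=(2^{2a}\lambda_{j-1})^n.$$

For $C$ large, all of $w_0,\dots,w_R$ have the form required by Theorem 3.1. At each of these scales,

$$\log A\le a/2+(1+\log\ell)(2n)^{O(nR)}.$$

The hypothesis gives $\ell\ge\frac15(2n)^{CnR}$. So for $C$ large, the last term plus any fixed poly is at most $a/2$. Thus $2^{\mathrm{poly}}A\le2^a$. Likewise $\log(2R+2)\le a/2$.

We also need a fact about the prior. Tile $\mathbb R$ by intervals of a common length at most $W$. For the prior of $s$, of $t$, or of one coordinate of $y$, the sum over intervals of length times maximal density is at most $3$. Hence a bound on the average of a nonnegative function over every tile bounds its prior expectation, up to a factor $3$ per coordinate.

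*Step 1: every likelihood is nearly flat.* Let $\mathcal B_j$ be the event that $f_j>\lambda_j\mathsf M_{w_j}f_j$ at the true parameters of the speaker of round $j$. The event $\mathcal B_0$ is empty.

Suppose Alice speaks in round $j$; the other case is symmetric. By property 1,

$$\Pr(\mathcal B_j\setminus\mathcal B_{j-1}\mid s,t,y)\le\lambda_{j-1}\lambda_j^{-1/n}\sum\Phi_{w_j}f_j(s,y)\;\mathsf M_{w_{j-1}}f_{j-1}(t,y),$$

where the sum is over the first $j$ messages. The prefactor equals $2^{-2a}$.

Fix $t$, and average over $(s,y)$ in a cube with side $w_{j-1}=w_j^2$ and centre $(s_Q,y_Q)$. By Lemma 2.1, the second factor in the sum is comparable to its value at $y_Q$. Theorem 3.1 bounds the average of the first factor. So the average is

$$\lesssim2^{-2a}A\sum\mathsf M_{w_{j-1}}f_j(s_Q,y_Q)\;\mathsf M_{w_{j-1}}f_{j-1}(t,y_Q).$$

This sum is an average of the sums in property 2, so it is at most $1$. Therefore $\Pr(\mathcal B_j\setminus\mathcal B_{j-1})\le2^{-a}$ for each $j$, and

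$$\Pr(\mathcal B_R)\le R\,2^{-a}.\tag{4.1}$$

*Step 2: a flat likelihood cannot locate the parameter.* Suppose, by symmetry, that Alice speaks last. Fix $t$ and $y$, and let $I$ be an interval with length $w_R$ and centre $s_I$. Outside $\mathcal B_R$, Lemma 2.1 gives $f_R(s,y)\lesssim\lambda_R\mathsf M_{w_R}f_R(s_I,y)$ for $s\in I$. Each transcript is accurate on a set of $s$ of length at most $20B^2$. Hence

$$\frac1{w_R}\int_I\Pr\big(|\hat s-s|\le10B^2,\ \text{not }\mathcal B_R\mid s,t,y\big)\,ds\ \lesssim\ \frac{\lambda_R}{w_R}\sum\mathsf M_{w_R}f_R(s_I,y)\,f_{R-1}(t,y)\ \le\ \frac{\lambda_R}{w_R},$$

again by property 2.

The numbers $x_j=\log\lambda_j+2a$ satisfy $x_0=2a$ and $x_j=nx_{j-1}+2a\le(n+1)x_{j-1}$. Thus $x_R\le2a(n+1)^R=\log w_R$, which says that $\lambda_R/w_R\le2^{-2a}$. So the probability of success outside $\mathcal B_R$ is at most $2^{-a}$.

Together with (4.1) and property 3, this gives $2^{-b-1}\le(R+1)2^{-a}$. Therefore

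$$b\ge a-\log(2R+2)\ge\frac a2\ge\frac{\log E}{20(2n+2)^R}.\qquad∎$$

## 5 Result: Protocols for two laboratories

**Theorem 5.1 (Upper bounds).** *There is a constant $n_0$ such that:*

1. *All two-mode Gaussian states of energy at most $E$ can be learned with $n_0$ copies, $2$ rounds and $O(\log E)$ ebits.*
2. *The family $\mathcal F_E$ can be learned with $O(\log\log E)$ copies and rounds, and no entanglement.*
3. *For every integer $k\ge0$, the family $\mathcal F_E$ can be learned with $2k+n_0$ copies, $2k+2$ rounds and $O(1+(3/4)^k\log E)$ ebits.*

*Proof.* **Part 1.** By (1.1), some number $n_0$ of copies suffices in one laboratory for success probability $0.9$. Alice projects each of her modes onto photon numbers at most a large constant times $n_0E$. By Markov's inequality and the gentle measurement lemma, this changes the state by at most $0.1$. She teleports the truncated modes, and Bob runs the protocol of [1].

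**Part 2.** We adapt the refinement idea of [2, 3]. Suppose that $s$ and $t$ are known to within $\Delta\ge1$; initially $\Delta=W$. After undoing the estimated evolutions, we may assume $|s|,|t|\le\Delta$.

Each laboratory makes a squeezed heterodyne measurement that adds noise of variance $\Delta/2$ to position and $1/(2\Delta)$ to momentum. By (2.1), the outcomes satisfy

$$X_A-X_B=2sP_A-2tP_B+\zeta,\qquad\mathbb E\zeta^2\le6\Delta.$$

Two copies give a $2\times2$ linear system for $(s,t)$. Its matrix has independent, identically distributed centred Gaussian entries of variance at least $2$. So its least singular value is below $x$ with probability $O(x)$ [18].

Except with probability $O(\Delta^{-1/8})$, that singular value exceeds $\Delta^{-1/8}$ and the noise vector has norm at most $\Delta^{5/8}$. Thus two copies and two rounds replace $\Delta$ by $\Delta^{3/4}$.

Repeat until $\Delta$ is below a large constant $\Delta_0$. This takes $O(\log\log E)$ steps, and the failure probabilities sum to $O(\Delta_0^{-1/8})$. A bounded number of further heterodyne samples then estimates

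$$s=\mathbb E(X_A-X_B)P_A,\qquad t=-\mathbb E(X_A-X_B)P_B$$

to within $0.1$. This suffices because $\frac12\|\rho_{s,t}-\rho_{s',t'}\|_1\le|s-s'|+|t-t'|$, as $\|\hat p^2|y\rangle\|\le1$.

**Part 3.** Make at most $k$ refinement steps, so that $\Delta\le\max(\Delta_0,W^{(3/4)^k})$. Alice undoes her estimated evolution on $n_0$ fresh copies. She sends these modes by continuous-variable teleportation [19], using two-mode squeezed vacua of mean photon number $\bar N$. This adds random displacements of variance $O(1/\bar N)$.

For each $y$, her state is pure with quadrature variances $O(\Delta^2)$, so it changes by $O(\Delta/\sqrt{\bar N})$. Take $\bar N$ to be a large multiple of $\Delta^2$. Up to a small constant error, each squeezed vacuum has Schmidt rank $O(\bar N)$. Alice can therefore distribute it in the same message using $O(1+\log\Delta)$ ebits. Bob restores the evolution and runs the protocol of [1]. ∎

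## 6 Discussion and open questions

The energy independence in (1.1) relies on bringing the modes together. Across two laboratories, at least one of the copies, the rounds and the entanglement must grow with the energy. Three questions remain.

- **Unlimited rounds.** Can boundedly many copies suffice without entanglement? Theorem 4.1 shows only that this would take $\Omega(\log\log E)$ rounds.
- **The exact trade-off.** Without entanglement, the least value of $n+R$ for $\mathcal F_E$ lies between $(\log\log E)^{1/2-o(1)}$ and $O(\log\log E)$. The product $nR$ in the lower bound comes from the exponent $O(n)$ in Theorem B.1, so better decoupling constants would narrow this gap.
- **Other states.** Parts 2 and 3 of Theorem 5.1 concern only $\mathcal F_E$. Other Gaussian states, or more laboratories, might be harder.

## References

[1] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, F. Witteveen, *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

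[2] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele, *Energy-independent tomography of Gaussian states*, arXiv:2508.14979.

[3] S. Chen, W. Gong, Q. Ye, Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983.

[4] S. Chen et al., *What resources are needed for optimal learning of bosonic Gaussian states?*, arXiv:2603.18136.

[5] R. Rubin, *Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum*, arXiv:2609.23189.

[6] S. Chen, A. A. Mele, F. A. Mele, J. Preskill, *When are bosonic Gaussian states classical to learn?*, arXiv:2609.26705.

[7] C. H. Bennett et al., *Quantum nonlocality without entanglement*, Phys. Rev. A 59 (1999).

[8] Y. Xin, R. Duan, *Local distinguishability of orthogonal 2⊗3 pure states*, Phys. Rev. A 77 (2008).

[9] M. Tsang, *Quantum nonlocality in weak-thermal-light interferometry*, Phys. Rev. Lett. 107 (2011).

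[10] J. Bourgain, *Moment inequalities for trigonometric polynomials with spectrum in curved hypersurfaces*, Israel J. Math. 193 (2013).

[11] J. Bourgain, C. Demeter, *The proof of the ℓ² decoupling conjecture*, Ann. of Math. 182 (2015).

[12] J. Bourgain, L. Guth, *Bounds on oscillatory integral operators based on multilinear estimates*, Geom. Funct. Anal. 21 (2011).

[13] J. Bennett, A. Carbery, T. Tao, *On the multilinear restriction and Kakeya conjectures*, Acta Math. 196 (2006).

[14] L. Guth, *A short proof of the multilinear Kakeya inequality*, Math. Proc. Cambridge Philos. Soc. 158 (2015).

[15] I. Bejenaru, *The multilinear restriction estimate: a short proof and a refinement*, Math. Res. Lett. 24 (2017).

[16] L. Guth, A. Iosevich, Y. Ou, H. Wang, *On Falconer's distance set problem in the plane*, Invent. Math. 219 (2020).

[17] Z. K. Li, *Effective ℓ² decoupling for the parabola*, Mathematika 66 (2020).

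[18] A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl. 9 (1988).

[19] S. L. Braunstein, H. J. Kimble, *Teleportation of continuous quantum variables*, Phys. Rev. Lett. 80 (1998).

## Appendix A. Weights and local averages

All cutoffs are built from fixed functions of one variable whose $k$th derivatives are at most $(O(k))^{2k}$. We work in at most $n+1$ dimensions and take only poly many derivatives. So every constant arising from a cutoff is at most $2^{\mathrm{poly}}$.

In each dimension, fix $\psi$ with $\psi(0)=1$ whose Fourier transform is a nonnegative cutoff supported in the ball of radius $1/(2\sqrt{n+1})$. Then $|\psi|\ge1/2$ on the centred unit cube, and $|\psi(z)|\lesssim\langle z\rangle^{-\nu}$ for any $\nu=\mathrm{poly}$. For a cube $Q$ with centre $z_Q$ and side $r$, put $\psi_Q(z)=\psi((z-z_Q)/r)$.

Let $\varphi$ be the probability density proportional to $\langle\cdot\rangle^{-\mu}*|\psi|^2$. It is comparable to $\langle z\rangle^{-\mu}$, and $\hat\varphi$ is supported in the unit ball. We use three standard facts.

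First,

$$\varphi_r(z+z')\lesssim\langle z'/r\rangle^\mu\varphi_r(z),\qquad\varphi_r*\varphi_S\lesssim\varphi_S\quad(r\le S).\tag{A.1}$$

The first bound is Peetre's inequality. The second is immediate for $|z|\le S$, and otherwise follows by splitting the convolution integral at $|z'|=|z|/2$.

Second, if $\hat F$ is supported in a ball of radius $\mathrm{poly}/r$, then a reproducing kernel and Cauchy–Schwarz give

$$|F|^2\lesssim|F|^2*\varphi_r.\tag{A.2}$$

Third, let $\chi$ be a cutoff supported in $[-1,1]^n$ whose integer translates sum to $1$. For $k\in\mathbb Z^n$, let $u_k$ be obtained from $u$ by the Fourier multiplier $\chi(N\xi-k)$. Then

$$\sum_k|u_k|^2\lesssim|u|^2*\varphi_N.\tag{A.3}$$

To see this, scale to $N=1$. For a unit vector $(c_k)$, put $T(y)=\sum c_ke^{ik\cdot y}$. Then

$$\Big|\sum c_ku_k\Big|^2=|u*(\check\chi T)|^2\le(|u|^2*|\check\chi|)\int|\check\chi||T|^2.$$

The last integral is $\lesssim1$, by Parseval's identity on each period cell.

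*Proof of Lemma 2.1.* The spatial factor follows from (A.1). For the time factor, it suffices to treat one wave, with $s=0$ and $y=y'=0$.

Evolution by time $s'$ is the multiplier $e^{is'|\xi|^2}\chi_1(\xi)$, where $\chi_1$ is a cutoff equal to $1$ on $[-1,1]^n$. For $k\le n+1$, its derivatives of order $k$ are $\lesssim r^k\langle s'/r\rangle^k$. By Plancherel's theorem and the Leibniz rule, its adjoint has norm $\lesssim\langle s'/r\rangle^{\mu/2}$ on $L^2(\langle y/r\rangle^{\mu}dy)$. By duality, the multiplier obeys the same bound on $L^2(\langle y/r\rangle^{-\mu}dy)$. Squaring gives the claim. ∎

## Appendix B. Decoupling with explicit constants

Put $q=1+1/n$ and $p=2q\le4$. Let $0\le d\le n$, and let $N$ be a power of two. Define $D_d(N)$ as the best constant in

$$\Big\|\sum_\tau F_\tau\Big\|_p\le D_d(N)\Big(\sum_\tau\|F_\tau\|_p^2\Big)^{1/2}.$$

Here $\tau$ runs over the dyadic cubes of side $1/N$ in $[0,1]^d$, and $F_\tau\in L^2(\mathbb R^{1+d})$ has Fourier support in

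$$\{(\eta,\xi):\xi\in\tau,\ |\eta-|\xi|^2|\le N^{-2}\}.$$

Clearly $D_0=1$ and $D_d(N)\le N^{d/2}$.

**Theorem B.1.** *If $1/\gamma$ is a positive integer, then $\log D_n(N)\le\gamma\log N+(2n/\gamma)^{O(n)}$.*

**Lemma B.2.** *Let $\Lambda=\mathrm{poly}$. Suppose that $F_j\in L^2(\mathbb R^{1+d})$ has Fourier support where $|\xi-\xi_j|\le\Lambda/N$ and $|\eta-|\xi|^2|\le\Lambda/N^2$. Suppose also that $|\xi_j|\le\Lambda$, and that each cube of side $1/N$ contains $\lesssim1$ of the $\xi_j$. Then*

$$\Big\|\sum F_j\Big\|_p\lesssim D_d(N)\Big(\sum\|F_j\|_p^2\Big)^{1/2}.$$

*If $d\ge1$ and all $\xi_j$ lie within $\Lambda/N$ of an affine hyperplane, then $D_d$ may be replaced by $D_{d-1}$.*

*Proof.* Take a smooth partition of unity in the variables $(N\xi,\,N^2(\eta-|\xi|^2))$, subordinate to unit cubes with half-integer corners. These multipliers are affine images of one cutoff, so they have norm $\lesssim1$ on $L^p$. Each multiplier meets $\lesssim1$ of the $F_j$, and conversely.

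The relevant multipliers fall into $\lesssim1$ families. Each family is carried into the one defining $D_d(N)$ by a map

$$(\eta,\xi)\mapsto(\eta+2\xi\cdot\xi_0+c,\ \xi+\xi_0).\tag{B.1}$$

Decoupling constants are affine invariant, so the triangle inequality proves the first claim.

For the second claim, use a rotation and (B.1) to move the hyperplane to $\xi_d=0$. For fixed $y_d$, the slices of the $F_j$ satisfy the hypotheses in dimension $d-1$, because $\xi_d^2\le4\Lambda^2/N^2$ on their supports. Apply the first claim, integrate in $y_d$, and use Minkowski's inequality. ∎

For a dyadic cube $\beta$ of side at least $1/N$, write $\xi_\beta$ for its centre and $F_\beta=\sum_{\tau\subset\beta}F_\tau$. Put $G_{\beta,r}=|F_\beta|^2*\varphi_r$, with convolution in $\mathbb R^{1+d}$.

**Lemma B.3.** *Let $d\ge1$, $K\ge1$ and $2\le L\le N$. Let $\beta_0,\dots,\beta_d$ be dyadic cubes of side $1/L$ such that the vectors $v_j=(1,-2\xi_{\beta_j})$ satisfy $|\det(v_j)|\ge K^{-d-1}$. Then*

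$$\int\prod_{j=0}^dG_{\beta_j,L}^{q/(d+1)}\lesssim(2^{\mathrm{poly}}K^2)^{\log N/\log L}\Big(\sum_\tau\|F_\tau\|_p^2\Big)^q.$$

*Proof.* Let $L\le r\le N$ and $S=rL\le N^2$. A frequency of $G_{\beta_j,r}$ is a difference of two frequencies $(\eta,\xi),(\eta',\xi')$ of $F_{\beta_j}$ with $|\xi-\xi'|\le1/r$. Its inner product with $v_j$ has absolute value at most

$$|(\xi+\xi'-2\xi_{\beta_j})\cdot(\xi-\xi')|+2N^{-2}\le(\sqrt d+2)/S.$$

A one-dimensional reproducing formula therefore gives

$$G_{\beta_j,r}(z)\lesssim H_j(z):=\int G_{\beta_j,r}(z+\theta Sv_j)\,\langle\theta\rangle^{-\mu-2}\,d\theta.$$

The function $H_j$ changes by a factor $\lesssim1$ under translation by $\theta Sv_j$ with $|\theta|\le1$.

Let $Q$ be a cube of side $S$, and let $\pi_j$ be the projection along $v_j$ onto the time slice through its centre. After a linear change of variables, the Loomis–Whitney inequality reads

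$$\int\prod_j(h_j\circ\pi_j)^{1/d}\le|\det(v_j)|^{-1/d}\prod_j\Big(\int h_j\Big)^{1/d}\qquad(h_j\ge0).$$

Apply it with $h_j$ the restriction of $H_j$ to $\pi_jQ$. By (A.1), for every $z\in Q$,

$$S^{-d}\int h_j\lesssim H_j*\varphi_S(z)\lesssim G_{\beta_j,S}(z).$$

We have $q/(d+1)\le1/d$. So Jensen's inequality on $Q$, followed by summation over a tiling, gives

$$\int\prod_jG_{\beta_j,r}^{q/(d+1)}\lesssim K^2\int\prod_jG_{\beta_j,rL}^{q/(d+1)}.$$

Starting at $r=L$, we reach $r>N$ after at most $\log N/\log L$ steps. At that scale, $(F_\tau\overline{F_{\tau'}})*\varphi_r$ vanishes unless $\tau$ and $\tau'$ touch. Hence $\|G_{\beta_j,r}\|_q\le3^d\sum_\tau\|F_\tau\|_p^2$. Hölder's inequality finishes the proof. ∎

*Proof of Theorem B.1.* We first show that there is an integer $P=\mathrm{poly}$, with $P\ge n$, such that

$$D_d(N)\le2^PD_{d-1}(K)\,D_d(N/K)+L^P(2^PK^2)^{\log N/\log L}\tag{B.2}$$

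for $1\le d\le n$ and all powers of two with $K\ge2^P$ and $K^2\le L\le N$.

Let $F=\sum F_\tau$, and let $\alpha$ run over the dyadic cubes of side $1/K$. Tile space-time by cubes $Q$ of side $K^2$. Call $\alpha$ *significant* for $Q$ if

$$\|F_\alpha\|_{L^p(Q)}\ge K^{-d}\max_{\alpha'}\|F_{\alpha'}\|_{L^p(Q)}.$$

Call $Q$ *narrow* if the significant centres lie within $8(d+1)^2/K$ of an affine hyperplane, and *broad* otherwise.

*Narrow cubes.* The insignificant terms together contribute at most $\max_\alpha\|F_\alpha\|_{L^p(Q)}$. Apply Lemma B.2 at scale $K$ to the significant $F_\alpha\psi_Q$. This gives

$$\|F\|_{L^p(Q)}\lesssim D_{d-1}(K)\Big(\sum_\alpha\|F_\alpha\psi_Q\|_p^2\Big)^{1/2}.$$

Sum the $p$th powers over $Q$, using Minkowski's inequality and $\sum_Q|\psi_Q|^p\lesssim1$. Parabolic rescaling gives $\|F_\alpha\|_p^2\le D_d(N/K)^2\sum_{\tau\subset\alpha}\|F_\tau\|_p^2$. We obtain the first term of (B.2).

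*Broad cubes.* Choose significant $\alpha_0,\dots,\alpha_d$ that maximize the absolute determinant of the matrix with rows $(1,\xi_{\alpha_j})$. It is nonzero because $Q$ is broad. By Cramer's rule, every significant $(1,\xi_\alpha)$ is a combination of these rows with coefficients in $[-1,1]$.

Let $\sigma$ be the least singular value of this matrix, and suppose that $\sigma\le2(d+1)/K$. Then some unit vector $(c,e)$ satisfies

$$|c+e\cdot\xi_\alpha|\le\sqrt{d+1}\,\sigma\le1/2$$

for all significant $\alpha$. This forces $|e|\ge1/(2\sqrt d+2)$, and so makes $Q$ narrow. Hence $\sigma>2(d+1)/K$. The least singular value therefore stays above $1/K$ when each $\xi_{\alpha_j}$ moves within $\alpha_j$.

In each $\alpha_j$, choose the cube $\beta_j$ of side $1/L$ that maximizes $\|F_{\beta_j}\|_{L^p(Q)}$. These cubes satisfy the hypothesis of Lemma B.3. Moreover, $\|F\|_{L^p(Q)}\le L^{2d}\|F_{\beta_j}\|_{L^p(Q)}$ for every $j$. By (A.1) and (A.2), $\sup_Q|F_{\beta_j}|^2\lesssim\inf_QG_{\beta_j,L}$. Thus

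$$\int_Q|F|^p\lesssim L^{8d}\int_Q\prod_jG_{\beta_j,L}^{q/(d+1)}.$$

There are at most $L^{d(d+1)}$ tuples $(\beta_j)$. Summing over $Q$ and applying Lemma B.3 to each tuple gives the second term of (B.2).

*Solving the recursion.* Put $\epsilon=\gamma/n$ and $\kappa_0=0$. We claim that $D_d(N)\le2^{\kappa_d}N^{d\epsilon}$, where at stage $d$ we choose

$$\log K=\frac{P+\kappa_{d-1}+1}\epsilon,\qquad\log L=\frac{3\log K}\epsilon,\qquad\kappa_d=P\log L+1.$$

Use induction on $d$, and then on $N$. For $N<L$, the trivial bound $N^{d/2}$ suffices. For $N\ge L$, each term of (B.2) is at most $\frac12\,2^{\kappa_d}N^{d\epsilon}$. This proves the claim.

Finally, $\kappa_d+1\le(3P/\epsilon)^2(\kappa_{d-1}+1)$, so $\kappa_n\le(3Pn/\gamma)^{2n}$. ∎

## Appendix C. Proof of Theorem 3.1

Note that $\Phi_wf=f^q(\mathsf M_wf)^{1-q}$. Hölder's inequality gives

$$\Big(\sum a_k\Big)^q\Big(\sum m_k\Big)^{1-q}\le\sum a_k^qm_k^{1-q}\qquad(a_k\ge0,\ m_k>0).\tag{C.1}$$

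So $\Phi_w$ is subadditive, and it suffices to prove the theorem for $f=|u|^2$ with $u$ a single wave.

**Lemma C.1.** *Let $N\ge2$ be a power of two, and split a wave as $u=\sum u_k$ as in (A.3). Let $h>0$ satisfy $h(z')\lesssim\langle(z-z')/N^2\rangle^{2\mu+2}h(z)$. Then*

$$\sum_k\mathsf M_{N^2}|u_k|^2\lesssim\mathsf M_{N^2}|u|^2,\qquad\int h\,\Phi_{N^2}|u|^2\lesssim D_n(N)^p\sum_k\int h\,\Phi_{N^2}|u_k|^2.$$

*Proof.* Discard the pieces that vanish. Write $m=\mathsf M_{N^2}|u|^2$ and $m_k=\mathsf M_{N^2}|u_k|^2$. The first claim follows from (A.3) and (A.1).

Let $Q$ be a cube of side $N^2$, and put $a_k=\|u_k\psi_Q\|_p^2$. Lemma B.2 applies to the functions $u_k\psi_Q$ and gives

$$\int_Q|u|^p\lesssim D_n(N)^p\Big(\sum a_k\Big)^q.$$

On $Q$, both $h$ and $m$ are comparable to their values at $z_Q$. The first claim and (C.1) then give

$$\int_Qh\,\Phi_{N^2}|u|^2\lesssim D_n(N)^p\sum_kh(z_Q)\,m_k(z_Q)^{1-q}\int|u_k|^p|\psi_Q|^p.$$

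By Lemma 2.1 and the hypothesis on $h$,

$$h(z_Q)\,m_k(z_Q)^{1-q}\lesssim\langle(z-z_Q)/N^2\rangle^{4\mu+2}\,h(z)\,m_k(z)^{1-q}.$$

The decay of $\psi_Q$ absorbs the bracket. Summing over a tiling proves the second claim. ∎

*Proof of Theorem 3.1.* Translate so that $z_Q=0$, and let $h(z)=\langle z/w^2\rangle^{-2\mu-2}$. Put $N_i=w^{1-2^{-i}}$ for $0\le i\le J$. We split $u$ repeatedly, starting with $u$ itself at level $0$. Each piece at level $i$ will have frequencies in a cube $\xi_0+[-1,1]^n/N_i$ with $\xi_0\in[-2,2]^n$.

For such a piece $v$ with $i<J$, there is a wave $\tilde v$ with

$$|v(s,y)|=\big|\tilde v\big(s/N_i^2,\ (y+2s\xi_0)/N_i\big)\big|.$$

In the new variables, $\mathsf M_w$ becomes $\mathsf M_{N^2}$, where $N=N_{i+1}/N_i=(w/N_i)^{1/2}$. The inverse change of variables has norm at most $\mathrm{poly}\cdot N_i^2$, and $N_i^2/w^2=N^{-4}$. So $h$ satisfies the hypothesis of Lemma C.1 in the new variables. That lemma splits $v$ into pieces at level $i+1$.

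At level $J$ we have $N_J=w/2$. By (A.2), each final piece satisfies $|v|^2\lesssim\mathsf M_w|v|^2$, and hence $\Phi_w|v|^2\lesssim\mathsf M_w|v|^2$. Using each claim of Lemma C.1 a total of $J$ times, we obtain

$$\int h\,\Phi_wf\le2^{(J+1)\,\mathrm{poly}}\prod_{i<J}D_n(N_{i+1}/N_i)^p\int h\,\mathsf M_wf.\tag{C.2}$$

Apply Theorem B.1 with $\gamma/4$ in place of $\gamma$. Since $p\le4$ and $\prod_iN_{i+1}/N_i\le w$, the logarithm of the prefactor in (C.2) is at most $\gamma\log w+(J+1)(2n/\gamma)^{O(n)}$.

It remains to bound the last integral. We have $h(s,y)\le\langle s/w^2\rangle^{-\mu-2}\langle y/w^2\rangle^{-\mu}$. So (A.1) and Lemma 2.1 give

$$\int h\,\mathsf M_wf\lesssim w^{2n}\int\langle s/w^2\rangle^{-\mu-2}\,\mathsf M_{w^2}f(s,0)\,ds\lesssim|Q|\,\mathsf M_{w^2}f(0,0).$$

Since $h\gtrsim1$ on $Q$, the theorem follows from (C.2). ∎
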